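# Convergence of the polar iteration for sums of heterogeneous quadratic forms: an elementary proof

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We consider the iteration by polar decompositions which Bolla, Michaletzky, Tusnády and Ziermann proposed for maximizing $\sum_{i=1}^k \mathbf{x}_i^T\mathbf{A}_i\mathbf{x}_i$ over orthonormal systems in $\mathbb{R}^n$, where the $\mathbf{A}_i$ are symmetric and positive definite. Their main theorem states that the iterates converge if $k<n$ and a global maximum is among the limit points. We give a short, self-contained proof that for all $k\le n$ and every starting point the iterates have finite length and converge to a critical point. Neither the Hessian nor the Łojasiewicz inequality is used. An example shows that the convergence need not be exponentially fast.

## 1. Introduction

The leading eigenvector of a symmetric, positive definite matrix is commonly computed by multiplying a vector by the matrix and normalizing it, again and again. Bolla, Michaletzky, Tusnády and Ziermann [BMTZ98] extended this procedure to $k\le n$ such matrices $\mathbf{A}_1,\dots,\mathbf{A}_k$ of order $n$. The $i^{th}$ vector of an orthonormal system is multiplied by $\mathbf{A}_i$, and orthonormality is restored by a polar decomposition.

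The sum $\sum_i\mathbf{x}_i^T\mathbf{A}_i\mathbf{x}_i$ never decreases along this iteration, and the squared step lengths are summable. The difficulty is to exclude that the iterates wander forever along a continuum of critical points. The main result of [BMTZ98], Theorem 6.2, excludes this when $k<n$ and some limit point is a global maximum. It is derived there from the Hessian, a description of the critical set as a union of manifolds, and estimates along geodesics.

Today the standard route to such theorems is the gradient inequality of Łojasiewicz [Lo63]. See Absil, Mahony and Andrews [AMA05] and Attouch, Bolte and Svaiter [ABS13] for the general scheme, and Li and Zhang [LZ19] for polar iterations. This route also removes the two extra hypotheses, so their removal is not claimed as new. The deduction from the inequality is short, but the difficulty then lies in the inequality itself, whose usual proofs need curve selection and Puiseux expansions, or resolution of singularities (cf. [Va25], [Fe19]).

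In this note we prove the convergence directly. Every possible step of the algorithm is given a *level*, and each step actually taken is compared with a shortest step of the same level. A quadratic inequality bounds the actual step by the distance between its comparison step and any later one. The comparison steps can be chosen so that they fall into finitely many coordinatewise monotone sequences, hence the bounds are summable. Apart from linear algebra and the implicit function theorem, we need only the elementary fact that two plane algebraic curves without a common component meet in finitely many points.

Two ideas are borrowed. Comparison with the least steep point of each level set is the *talweg* method of Kurdyka [Ku98] and of D'Acunto and Kurdyka [DK05]; see also [BDLM10]. Adding high even powers to a polynomial, so that its critical points become eigenvalues, and then passing to a limit, is a device of Hanzon and Jibetean [HJ03], based on the Stetter–Möller matrix method. Our contribution is to combine them with a discrete comparison of steps, so that no gradient inequality has to be proved.

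## 2. The optimization problem

Throughout, $1\le k\le n$ and $\mathbf{A}_1,\dots,\mathbf{A}_k$ are real, symmetric, positive definite $n\times n$ matrices. For an $n\times k$ matrix $\mathbf{X}=(\mathbf{x}_1,\dots,\mathbf{x}_k)$ put $\mathbf{A}(\mathbf{X})=(\mathbf{A}_1\mathbf{x}_1,\dots,\mathbf{A}_k\mathbf{x}_k)$. We equip the $n\times k$ matrices with the scalar product

$$\langle\mathbf{X},\mathbf{Y}\rangle=\operatorname{tr}\mathbf{A}(\mathbf{X})^T\mathbf{Y}=\sum_{i=1}^k\mathbf{x}_i^T\mathbf{A}_i\mathbf{y}_i ,$$

and $\|\cdot\|$ always denotes the corresponding norm. The problem is to maximize

$$f_{\rm quad}(\mathbf{X})=\|\mathbf{X}\|^2$$

on the Stiefel manifold $V_{n,k}=\{\mathbf{X}:\mathbf{X}^T\mathbf{X}=\mathbf{I}_k\}$.

If $\mathbf{X}\in V_{n,k}$ satisfies

$$\mathbf{A}(\mathbf{X})=\mathbf{X}\mathbf{S}\tag{2.1}$$

with a symmetric $\mathbf{S}$, then it is a critical point. Indeed, for a tangent vector $\xi$ at $\mathbf{X}$ the matrix $\mathbf{X}^T\xi$ is skew-symmetric, so the derivative $2\langle\mathbf{X},\xi\rangle=2\operatorname{tr}\mathbf{S}\mathbf{X}^T\xi$ vanishes.

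## 3. The algorithm

*Definition 3.1.* A pair $(\mathbf{X},\mathbf{Y})$ of elements of $V_{n,k}$ is a *step* if $\mathbf{A}(\mathbf{X})=\mathbf{Y}\mathbf{S}$ for some symmetric, positive semidefinite $\mathbf{S}$. Its *length* is $\|\mathbf{Y}-\mathbf{X}\|$, and its *level* is the value of

$$g(\mathbf{X},\mathbf{Y})=2\langle\mathbf{X},\mathbf{Y}\rangle-\|\mathbf{X}\|^2=\|\mathbf{Y}\|^2-\|\mathbf{Y}-\mathbf{X}\|^2 .\tag{3.1}$$

The algorithm produces a sequence in which any two consecutive terms form a step. If a polar decomposition is not unique, any choice is allowed.

The first part of the following lemma is the familiar extremal property of the polar factor, on which [BMTZ98] is also based. The second part is the comparison inequality.

LEMMA 3.1. *Let $(\mathbf{X},\mathbf{Y})$ be a step. Then*

*(i) $g(\mathbf{X},\mathbf{Z})\le g(\mathbf{X},\mathbf{Y})$ for every $\mathbf{Z}\in V_{n,k}$; in particular $\|\mathbf{X}\|^2\le g(\mathbf{X},\mathbf{Y})$;*

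*(ii) for every $\mathbf{X}',\mathbf{Y}'\in V_{n,k}$,*

$$g(\mathbf{X}',\mathbf{Y}')-g(\mathbf{X},\mathbf{Y})\le 2\|\mathbf{Y}-\mathbf{X}\|\,\|\mathbf{X}'-\mathbf{X}\|+\|\mathbf{Y}'-\mathbf{Y}\|^2 .$$

*Proof:* Since $\mathbf{Y}^T\mathbf{Y}=\mathbf{Z}^T\mathbf{Z}=\mathbf{I}_k$,

$$g(\mathbf{X},\mathbf{Y})-g(\mathbf{X},\mathbf{Z})=2\operatorname{tr}\mathbf{S}(\mathbf{I}_k-\mathbf{Y}^T\mathbf{Z})=\operatorname{tr}(\mathbf{Y}-\mathbf{Z})\mathbf{S}(\mathbf{Y}-\mathbf{Z})^T\ge0 .$$

This proves (i), the particular case being $\mathbf{Z}=\mathbf{X}$.

For (ii) put $\mathbf{D}=\mathbf{X}'-\mathbf{X}$ and $\mathbf{E}=\mathbf{Y}'-\mathbf{Y}$. By (i) the left-hand side is at most

$$\begin{aligned}g(\mathbf{X}',\mathbf{Y}')-g(\mathbf{X},\mathbf{Y}')&=\langle\mathbf{D},2\mathbf{Y}'-\mathbf{X}'-\mathbf{X}\rangle\\&=2\langle\mathbf{D},\mathbf{Y}-\mathbf{X}\rangle+\|\mathbf{E}\|^2-\|\mathbf{E}-\mathbf{D}\|^2 ,\end{aligned}$$

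and the Cauchy–Schwarz inequality concludes the proof. ■

## 4. Structural properties of minima on level sets

In this section we show how to choose the comparison steps. All polynomials have real coefficients.

*Definition 4.1.* A function from a set $T\subset\mathbb{R}$ to $\mathbb{R}^N$ is *finitely monotone* if $T$ can be partitioned into finitely many sets, not necessarily intervals, on each of which every coordinate of the function is either nondecreasing or nonincreasing.

This property can be checked for each coordinate separately, by taking a common refinement of the partitions.

LEMMA 4.1. *Let $P(t,s)$ be a nonzero polynomial. If a bounded function $\sigma:T\to\mathbb{R}$ satisfies $P(t,\sigma(t))=0$ on $T$, then it is finitely monotone.*

*Proof:* Splitting $T$ according to which factor of $P$ vanishes, we may assume that $P$ is irreducible. If $P$ does not involve $s$, then $T$ is finite. If it does not involve $t$, then $\sigma$ takes finitely many values.

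In the remaining case the partial derivatives $P_t,P_s$ are nonzero and of lower degree than $P$, so $P$ and $P_tP_s$ have no nonconstant common factor. Two such polynomials have only finitely many common zeros ([Fu69], Section 1.6). Fix $L>\sup|\sigma|$. Neither of the polynomials $P(t,\pm L)$ vanishes identically, since $s\mp L$ does not divide $P$.

Delete from $\mathbb{R}$ the roots of $P(t,\pm L)$ and the $t$-coordinates of the common zeros. Let $J$ be one of the finitely many open intervals that remain. For $t\in J$ the roots of $P(t,\cdot)$ in $[-L,L]$ are simple and different from $\pm L$. By the implicit function theorem and the compactness of $[-L,L]$, their number is constant on $J$ and, listed in increasing order, they are continuously differentiable in $t$. Their derivatives $-P_t/P_s$ never vanish, so each of them is monotone.

Now split each $T\cap J$ according to which of these roots equals $\sigma(t)$, and treat the deleted points of $T$ as singletons. ■

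PROPOSITION 4.1. *Let $K\subset\mathbb{R}^N$ be a nonempty compact set defined by finitely many polynomial equations, and let $g,q$ be polynomials. For every $t\in g(K)$ one can choose a point $w(t)$ minimizing $q$ on $K_t=\{z\in K:g(z)=t\}$ in such a way that $w$ is finitely monotone.*

*Proof:* Let $p$ be the sum of the squares of the polynomials defining $K$. Then $p_t(z)=p(z)+(g(z)-t)^2$ is nonnegative and vanishes exactly on $K_t$. Take an even integer $d\ge2$ greater than the degrees of $q$, $p$ and $g^2$, and put

$$H_{\lambda,t}(z)=\frac1d\sum_{j=1}^N z_j^d+\lambda q(z)+\lambda^2p_t(z).$$

The critical points of $H_{\lambda,t}$ satisfy

$$z_j^{d-1}=-\lambda\,\partial_jq(z)-\lambda^2\,\partial_jp_t(z),\qquad j=1,\dots,N,\tag{4.1}$$

where the right-hand sides have degree at most $d-2$ in $z$. Let $v(z)$ be the column vector of the monomials in which every exponent is at most $d-2$. In any other monomial we can substitute (4.1) and lower the total degree in $z$. By induction, every monomial is thus reduced to a combination of the entries of $v(z)$, with coefficients polynomial in $\lambda,t$. Hence there are square matrices $\mathbf{M}_j(\lambda,t)$ with polynomial entries such that at every critical point

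$$z_j\,v(z)=\mathbf{M}_j(\lambda,t)\,v(z).$$

One entry of $v(z)$ is $1$, so $z_j$ is an eigenvalue of $\mathbf{M}_j(\lambda,t)$. The characteristic polynomial is not the zero polynomial, so it can be written as

$$\det(s\mathbf{I}-\mathbf{M}_j(\lambda,t))=\lambda^{r_j}P_j(t,s)+(\text{lower powers of }\lambda),\qquad P_j\ne0 .\tag{4.2}$$

Now fix $t\in g(K)$, a minimizer $z^*$ of $q$ on $K_t$, and a closed ball $B$ containing $K$ in its interior. For $\lambda=1,2,\dots$ let $z^{(\lambda)}$ minimize $H_{\lambda,t}$ on $B$. From $H_{\lambda,t}(z^{(\lambda)})\le H_{\lambda,t}(z^*)$ we get

$$q(z^{(\lambda)})+\lambda\,p_t(z^{(\lambda)})\le q(z^*)+O(1/\lambda).$$

Let $w(t)$ be the limit of a convergent subsequence of $z^{(\lambda)}$. As $q$ is bounded on $B$, the inequality gives $p_t(w(t))=0$ and $q(w(t))\le q(z^*)$. Thus $w(t)$ minimizes $q$ on $K_t$.

In particular $w(t)$ is interior to $B$, so along the subsequence $z^{(\lambda)}$ is eventually a critical point of $H_{\lambda,t}$. Substitute $s=z_j^{(\lambda)}$ in (4.2), divide by $\lambda^{r_j}$ and pass to the limit. We obtain

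$$P_j(t,w_j(t))=0 .$$

The polynomial $P_j$ is the same for all $t$, so Lemma 4.1 applies to every coordinate of $w$. ■

*Remark.* Proposition 4.1 is a special case of the choice and monotonicity theorems of semialgebraic geometry (see [Dr98]). The argument above makes these theorems unnecessary for our purpose.

## 5. The behaviour of the algorithm

THEOREM 5.1. *Let $k\le n$ and let $\mathbf{A}_1,\dots,\mathbf{A}_k$ be symmetric and positive definite. Let $\mathbf{X}^{(m)}\in V_{n,k}$, $m\ge0$, be any sequence satisfying*

$$\mathbf{A}(\mathbf{X}^{(m)})=\mathbf{X}^{(m+1)}\mathbf{S}^{(m+1)}$$

*with symmetric, positive semidefinite matrices $\mathbf{S}^{(m+1)}$. Then $f_{\rm quad}(\mathbf{X}^{(m)})$ is nondecreasing,*

$$\sum_{m=0}^\infty\|\mathbf{X}^{(m+1)}-\mathbf{X}^{(m)}\|<\infty ,$$

*and $\mathbf{X}^{(m)}$ converges to a critical point of $f_{\rm quad}$.*

*Proof:* Denote by $\varepsilon_m$ the length and by $t_m$ the level of the step $(\mathbf{X}^{(m)},\mathbf{X}^{(m+1)})$. By (3.1) and Lemma 3.1 (i),

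$$t_m+\varepsilon_m^2=f_{\rm quad}(\mathbf{X}^{(m+1)})\le t_{m+1}.\tag{5.1}$$

Together with $f_{\rm quad}(\mathbf{X}^{(m)})\le t_m$, this shows that both $t_m$ and $f_{\rm quad}(\mathbf{X}^{(m)})$ are nondecreasing.

The steps are exactly the pairs $(\mathbf{X},\mathbf{Y})$ occurring in

$$K=\{(\mathbf{X},\mathbf{Y},\mathbf{R}):\ \mathbf{X}^T\mathbf{X}=\mathbf{Y}^T\mathbf{Y}=\mathbf{I}_k,\ \ \mathbf{A}(\mathbf{X})=\mathbf{Y}\mathbf{R}^T\mathbf{R}\},$$

where $\mathbf{R}$ is a $k\times k$ matrix. This set is compact, because $\operatorname{tr}\mathbf{R}^T\mathbf{R}=\langle\mathbf{X},\mathbf{Y}\rangle$ on it. Apply Proposition 4.1 with the level $g$ and with $q=\|\mathbf{Y}-\mathbf{X}\|^2$. Let $(\mathbf{U}_m,\mathbf{W}_m)$ be the step given by $w(t_m)$. It is a shortest step of level $t_m$, so $\|\mathbf{W}_m-\mathbf{U}_m\|\le\varepsilon_m$.

For any $l>m$, inequality (5.1) and Lemma 3.1 (ii) give

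$$\varepsilon_m^2\le t_l-t_m\le2\varepsilon_m\|\mathbf{U}_l-\mathbf{U}_m\|+\|\mathbf{W}_l-\mathbf{W}_m\|^2 .$$

It follows that

$$\varepsilon_m\le2\|\mathbf{U}_l-\mathbf{U}_m\|+\|\mathbf{W}_l-\mathbf{W}_m\|\qquad(l>m).\tag{5.2}$$

Indeed, this is trivial if $\varepsilon_m\le\|\mathbf{W}_l-\mathbf{W}_m\|$, and otherwise we divide by $\varepsilon_m$.

Since $w$ is finitely monotone and $t_m$ is nondecreasing, the indices $m$ fall into finitely many classes along each of which every entry of $\mathbf{U}_m$ and $\mathbf{W}_m$ is monotone. Consider an infinite class $m_1<m_2<\cdots$. The increments of a bounded monotone sequence are absolutely summable, so (5.2) yields

$$\sum_i\varepsilon_{m_i}\le\sum_i\left(2\|\mathbf{U}_{m_{i+1}}-\mathbf{U}_{m_i}\|+\|\mathbf{W}_{m_{i+1}}-\mathbf{W}_{m_i}\|\right)<\infty .$$

The finite classes contribute finitely many terms. Thus $\sum_m\varepsilon_m<\infty$, and $\mathbf{X}^{(m)}$ converges to some $\mathbf{X}\in V_{n,k}$.

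Finally, $\mathbf{S}^{(m+1)}=(\mathbf{X}^{(m+1)})^T\mathbf{A}(\mathbf{X}^{(m)})$ converges to a symmetric matrix $\mathbf{S}$. Hence (2.1) holds and $\mathbf{X}$ is a critical point. ■

A convergent sequence has only one limit point, so we obtain the main theorem of [BMTZ98], now for $k=n$ as well.

COROLLARY 5.1. *Under the assumptions of Theorem 5.1, if a global maximum $\mathbf{X}$ of $f_{\rm quad}$ is a limit point of the sequence, then $\mathbf{X}^{(m)}\to\mathbf{X}$.* ■

Theorem 5.1 also contains Theorem 6.1 of [BMTZ98], according to which the values are nondecreasing and the distance from the critical set tends to zero.

## 6. The speed of convergence in a special case

Unlike the Łojasiewicz inequality, our argument provides no rate. The statement of Theorem 6.2 in [BMTZ98] contains no rate either, but its proof ends with the assertion that the convergence is exponentially fast. We show that this additional assertion fails in general.

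*Example.* Let $n=3$, $k=2$ and

$$\mathbf{A}_1=\operatorname{diag}(2,1,2),\qquad\mathbf{A}_2=\operatorname{diag}(1,2,2).$$

On $V_{3,2}$ we have $f_{\rm quad}(\mathbf{X})=4-x_{21}^2-x_{12}^2$, so $(\mathbf{e}_1,\mathbf{e}_2)$ is a global maximum. Put

$$\mathbf{u}=\frac{\mathbf{e}_1-\mathbf{e}_2}{\sqrt2},\qquad\mathbf{v}(\theta)=\cos\theta\,\frac{\mathbf{e}_1+\mathbf{e}_2}{\sqrt2}+\sin\theta\,\mathbf{e}_3,\qquad\mathbf{Q}=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},$$

and $\mathbf{X}(\theta)=(\mathbf{v}(\theta),\mathbf{u})\,\mathbf{Q}\in V_{3,2}$. Then $\mathbf{X}(0)=(\mathbf{e}_1,\mathbf{e}_2)$. For $0<\theta<\pi/2$, direct multiplication gives

$$\mathbf{A}(\mathbf{X}(\theta))=\mathbf{X}(\theta')\,\mathbf{Q}\operatorname{diag}\!\left(\rho,\tfrac{3+\cos\theta}{2}\right)\mathbf{Q}^T,$$

where $\rho>0$ and $\theta'\in(0,\pi/2)$ are defined by $\rho\cos\theta'=(1+3\cos\theta)/2$ and $\rho\sin\theta'=2\sin\theta$. This is the unique polar decomposition. So the algorithm started at $\mathbf{X}(\theta_0)$, $0<\theta_0<\pi/2$, produces the points $\mathbf{X}(\theta_m)$ with

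$$\frac{\tan\theta_{m+1}}{\tan\theta_m}=\frac{4\cos\theta_m}{1+3\cos\theta_m}<1 .$$

The sequence $\theta_m$ decreases, and the recursion forces its limit to be $0$. Consequently $\theta_{m+1}/\theta_m\to1$. The Euclidean distance of $\mathbf{X}(\theta_m)$ from $\mathbf{X}(0)$ is $2\sin(\theta_m/2)$, so the iterates converge to a global maximum, but not exponentially fast.

*Remark.* In this example the global maxima near $\mathbf{X}(0)$ are given by $x_{21}=x_{12}=0$ and $x_{31}x_{32}=0$, so they form two crossing arcs. The functional is constant on any connected manifold of critical points, so such a manifold through $\mathbf{X}(0)$ has dimension at most one. On the other hand, the Hessian at $\mathbf{X}(0)$ is a negative multiple of $\xi_{21}^2+\xi_{12}^2$, and its kernel contains the plane of tangent vectors $(a\mathbf{e}_3,b\mathbf{e}_3)$. Hence Proposition 4.4 of [BMTZ98], which identifies this kernel with the tangent space of a critical manifold and is used in the original proof, does not hold in general. By Corollary 5.1 the theorem itself is unaffected.
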